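\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Mn}{\ensuremath{\mathrm{M}^{\natural}}}

\title{The Minimizer Set of an \Mn-Concave Set Function\\
Can Be Prescribed One Relation at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\Mn-concave set functions are submodular, so their minimizers are closed under union and intersection.
Fujii and Kijima proved a converse: the ideals of any finite poset are exactly the minimizers of some \Mn-concave function.
Their proof uses maximum weight matchings in an auxiliary bipartite graph.
This note gives a simpler proof, directly from the exchange axiom.
Starting from the zero function, we impose the relations of the poset one by one.
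Each step concerns just two elements, and the minimizers can be read off from its definition.

\bigskip
\noindent
{\bf Keywords:} \Mn-concave, gross substitutes, distributive lattice, order ideal, shifting
\end{abstract}

\section{Introduction}
\subsection{\Mn-concave functions represent all finite distributive lattices}
Let $N$ be a finite set. We write $X-i$ for $X\setminus\{i\}$ and $X+j$ for $X\cup\{j\}$.
For $X,Y\subseteq N$ and $i\in X\setminus Y$, an {\em $i$-exchange} of $(X,Y)$ is a pair $(X',Y')$ of the form
\[
 (X-i,\ Y+i)\qquad\text{or}\qquad (X-i+j,\ Y+i-j)\ \text{ with } j\in Y\setminus X.
\]
A function $f\colon 2^N\to\mathbb{R}$ is {\em \Mn-concave} \cite{MurotaB,MS99} if, for all such $X$, $Y$ and $i$, some $i$-exchange satisfies
\begin{equation}\label{eq:exc}
 f(X)+f(Y)\leq f(X')+f(Y').
\end{equation}
This property is unaffected by permuting $N$.
It is also unaffected by adding a linear function $Z\mapsto\sum_{z\in Z}p_z$, which contributes equally to both sides of \eqref{eq:exc}.
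In economics, \Mn-concavity is known as the gross substitutes property~\cite{FY03}.

Every \Mn-concave function is submodular~\cite{MurotaB}, and hence its minimizers form a distributive lattice.
Which lattices arise in this way?
Call $X\subseteq N$ an {\em ideal} of a poset ${\cal P}=(N,\preccurlyeq)$ if $a\in X$ and $b\prec a$ imply $b\in X$, and let ${\cal I}({\cal P})$ be the family of ideals.
By Birkhoff's theorem~\cite{Birkhoff37}, the families ${\cal I}({\cal P})$ exhaust the finite distributive lattices up to isomorphism.
Fujii and Kijima~\cite{FK19} showed that each of them is the minimizer set of an \Mn-concave function (Theorem~\ref{thm:main} below).

The simplest earlier proof that we know is the one in \cite[Section 2.1 and Appendix A]{FK19}.
It builds a weighted bipartite graph on two copies of $N$, and takes $f(X)$ to be the maximum weight of a matching that covers exactly $X$ in the first copy.
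Two arguments are then needed.
Alternating paths give the exchange property, and an induction along a maximal chain of ideals shows that an ideal admits only one matching.

\subsection{The relations can be imposed one at a time}
Say that a set $Z$ {\em violates} an ordered pair $(a,b)$ if $a\in Z$ and $b\notin Z$.
It is tempting to charge a unit penalty for each violated pair $(a,b)$ with $b\prec a$, but the sum of these penalties need not be \Mn-concave.
The poset with the relations $1\prec3$ and $2\prec3$ is already a counterexample \cite[Proposition 1.3]{FK19}.
Our proof rests on a small change: whenever a violation is charged, it is also repaired, by replacing $a$ with $b$.
The zeros of the resulting function are evident, so only the exchange property needs an argument, and that argument involves a single pair $(a,b)$.
No auxiliary graph, matching or alternating path appears, and no outside result is used.

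The operation itself has precedents.
Replacing $a$ with $b$ is the shifting of Erd\H{o}s, Ko and Rado~\cite{EKR61}.
Closest to our work, Dobzinski, Feige, Feldman and Paes Leme \cite[Lemma 3.6 and Claim 3.7]{DFFP21} showed that gross substitutes valuations are closed under taking the maximum of a function and its image under a transposition, and under a one-sided version of this operation.
Up to linear and constant terms, Lemma~\ref{lem:step} below is a special case of their result, which is in turn an instance of induction by networks (see \cite{DFFP21,MurotaB}).
Their proof relies on the theorem that convolution preserves gross substitutes.
This note observes that the case of a large penalty follows in a few lines from the definition, and that this case alone yields the representation theorem.

\section{An \Mn-concave function vanishing exactly on ${\cal I}({\cal P})$}
Our goal is the following statement.

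\begin{theorem}[Fujii and Kijima {\cite[Theorem 2.1]{FK19}}]\label{thm:main}
Every finite poset ${\cal P}=(N,\preccurlyeq)$ admits an \Mn-concave function $f\colon 2^N\to\mathbb{R}$ that is zero on ${\cal I}({\cal P})$ and positive on all other subsets of $N$.
\end{theorem}

\subsection{Imposing one relation}
\begin{lemma}\label{lem:step}
Let $f\colon 2^N\to\mathbb{R}$ be \Mn-concave with $0\leq f<c$, and let $a,b\in N$ be distinct.
Then the following function is \Mn-concave:
\begin{equation}\label{eq:F}
 F(Z)=\begin{cases}
  f(Z-a+b)+c & \text{if $Z$ violates $(a,b)$,}\\
  f(Z) & \text{otherwise.}
 \end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau$ be the transposition of $a$ and $b$, and let $\delta(Z)=|Z\cap\{a\}|-|Z\cap\{b\}|$.
Since $\delta$ is linear, $g(Z)=f(\tau Z)+c\,\delta(Z)$ is \Mn-concave.
Since $0\leq f<c$, we have
\[
 F=g>f \ \text{ where } \delta=1,\qquad
 F=f=g \ \text{ where } \delta=0,\qquad
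 F=f>g \ \text{ where } \delta=-1.
\]
Now let $X,Y\subseteq N$ and $i\in X\setminus Y$.

Suppose that $\delta(X)\delta(Y)\geq0$.
Then some $h\in\{f,g\}$ agrees with $F$ at both $X$ and $Y$.
As $h\leq F$, an $i$-exchange that works for $h$ also works for $F$:
\[
 F(X)+F(Y)=h(X)+h(Y)\leq h(X')+h(Y')\leq F(X')+F(Y').
\]

Otherwise, one of $X,Y$ contains $a$ but not $b$, and the other contains $b$ but not $a$.
With the notation $Z^*=(Z\setminus\{a\})\cup\{b\}$, every pair of this kind satisfies
\begin{equation}\label{eq:split}
 F(X)+F(Y)=f(X^*)+f(Y^*)+c.
\end{equation}
If $i\in\{a,b\}$, then $(\tau X,\tau Y)$ is an $i$-exchange, and it leaves \eqref{eq:split} unchanged.
If $i\notin\{a,b\}$, take an $i$-exchange of $(X^*,Y^*)$ that works for $f$.
It moves neither $a$ nor $b$, because $X^*$ and $Y^*$ agree on $\{a,b\}$.
Moving the same elements between $X$ and $Y$ is therefore an $i$-exchange of $(X,Y)$ giving a pair of the same kind, and it works for $F$ by \eqref{eq:split}.
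\end{proof}

\subsection{Imposing all relations}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
List the pairs $(a,b)$ with $b\prec a$ as $(a_1,b_1),\dots,(a_m,b_m)$, in any order.
Let $f_0=0$, and obtain $f_k$ from $f_{k-1}$ by \eqref{eq:F} with $(a,b)=(a_k,b_k)$ and $c=2^{k-1}$.
By induction and Lemma~\ref{lem:step}, $f_k$ is \Mn-concave and $0\leq f_k<2^k$.
Step $k$ gives a positive value to every set violating $(a_k,b_k)$, and changes no other value.
Thus $f_m(X)=0$ if and only if $X$ violates none of the pairs, that is, $X\in{\cal I}({\cal P})$.
\end{proof}

For example, take the poset with $1\prec3$ and $2\prec3$, and the list $(3,1),(3,2)$.
The nonzero values of $f_2$ are $f_2(\{2,3\})=1$ and $f_2(\{3\})=f_2(\{1,3\})=2$.
The plain sum of penalties fails \eqref{eq:exc} at $X=\{3\}$, $Y=\{1,2\}$ and $i=3$, whereas for $f_2$ the choice $j=2$ gives equality.

\section{Arbitrary sublattices of $2^N$}
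The proof used neither the transitivity nor the antisymmetry of $\preccurlyeq$.
It therefore realizes the minimizer set of any submodular function exactly, on the same ground set.

\begin{corollary}
Any nonempty family ${\cal D}\subseteq 2^N$ closed under union and intersection is the minimizer set of an \Mn-concave function on $2^N$.
\end{corollary}

\begin{proof}
Let $A$ and $B$ be the least and greatest members of ${\cal D}$.
The function $|A\setminus X|+|X\setminus B|$ is nonnegative, and it is \Mn-concave because it is linear up to a constant.
Starting from it, apply Lemma~\ref{lem:step} to each pair of distinct elements that no member of ${\cal D}$ violates, each time with a sufficiently large $c$.
The result is nonnegative, and its zeros are the sets $X$ with $A\subseteq X\subseteq B$ that violate none of these pairs.
Every member of ${\cal D}$ is such a set.
Conversely, let $X$ be such a set.
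For $a\in X$, the least member $D_a$ of ${\cal D}$ containing $a$ exists since $a\in B$.
Every $(a,b)$ with $b\in D_a-a$ is one of our pairs, so $D_a\subseteq X$.
Hence $X=A\cup\bigcup_{a\in X}D_a\in{\cal D}$.
\end{proof}

\section{Concluding Remarks}
The function $f_m$ can be evaluated without solving an optimization problem.
Given a set, go through $k=m,m-1,\dots,1$.
If the current set violates $(a_k,b_k)$, replace $a_k$ with $b_k$ and write the digit $1$; otherwise write $0$.
The digits spell the value of $f_m$ in binary.

Since $f_m$ is integer valued, it also satisfies
\[
 |{\cal I}({\cal P})|\leq\sum_{X\subseteq N}2^{-(|N|+2)f_m(X)}\leq|{\cal I}({\cal P})|+\tfrac14,
\]
which is the estimate that connects Theorem~\ref{thm:main} with {\#}BIS in \cite[Section 3]{FK19}.
The cost of the simpler proof is that the values of $f_m$ have up to $m$ binary digits, while those of the first matching function in \cite{FK19} are at most $|N|$.
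This plays no role in Theorem~\ref{thm:main}, but the matching function is preferable when the terms of the above sum must themselves be written in binary.

\end{document}
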